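# Limits of Accuracy of the Root Density Estimator

Claude

*Autonomous unpublished manuscript*

> "One cannot embrace the unembraceable."
> Koz'ma Prutkov

**Abstract**
The root estimator writes a density as the squared modulus of a combination of $s$ orthonormal functions and fits the coefficients by maximum likelihood. In Bogdanov's formula, its error from $n$ observations is the sum of the noise $(s-1)/4n$ and the weight $Q$ of the discarded harmonics. Both terms are examined in squared Hellinger distance, for a global maximizer of the likelihood. For $n\gg s$, no basis and no estimator can lower the noise term, averaged over states, to leading order. With complex coefficients, the histogram basis has exactly the least Bayes risk under the uniform prior, at every $n$. The truncation term must be replaced, in the worst case over bases and densities, by $(1+o(1))\,Q\ln(1/Q)$ as $Q\to0$. The upper bound needs no regularity conditions, and a two-term example attains its constant. A loss of the same order occurs for six Chebyshev–Hermite functions on the plane with complex coefficients. For real expansions with $Q(s)\le s^{-r}$, the minimax rate is $n^{-r/(r+1)}$ in every basis. The root estimator with a suitable $s$ attains it up to the factor $(\ln n)^{1/(r+1)}$. A basis is constructed in which no choice of $s$ removes this factor.

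**Introduction**

A series estimator of a density makes two errors. Its retained coefficients are noisy, and the remaining ones are discarded. For linear estimators, these errors are orthogonal and can be computed separately. For maximum likelihood, a small discarded component may change the fit of all the retained ones.

Expansions of the square root of a density go back at least to Good and Gaskins [1] and Gallant and Nychka [2]. Bogdanov [3] studied their maximum likelihood fit in an arbitrary orthonormal basis and observed that the Fisher information does not depend on the basis. In Sec. 7 of [3], he proposed, without claiming a rigorous derivation, the mean squared error

$$\frac{s-1}{4n}+Q(s),\qquad Q(s)=\sum_{j\ge s}|c_j|^2. \tag{I.1}$$

For $Q(s)$ of order $s^{-r}$, this gives the rate $n^{-r/(r+1)}$. We ask whether some basis or estimator can improve on (I.1), and how much worse than (I.1) the root estimator can be.

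The known lower bounds for pure quantum states [4, 5] concern the state vector. They do not settle the first question, since distant vectors may have equal or nearly equal densities. Entropy methods [6] need a lower estimate of the distances between densities, and so meet the same obstacle.

As to the second question, the general theory of sieve likelihood estimators [7, 8] measures the truncation error by the Kullback–Leibler divergence or by stronger quantities. The recent study of squared families [9] also uses this divergence, which can be infinite at arbitrarily small $Q$. Wong and Shen [7] bound it by the squared Hellinger distance times a logarithm, under a moment condition on the likelihood ratio. Without such conditions, maximum likelihood is in general not robust, whereas estimators built from tests are [10, 11]. Convex models are an exception [11], but root models are usually not convex. Friedman, Sturmfels, and Wiesmann [12] describe their local maxima, and their self-intersections caused by sign changes, in the real discrete case.

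In this paper, a lower bound with the constant of (I.1) is obtained uniformly over bases (Secs. 2 and 3). The worst truncation error is then determined with its leading constant (Secs. 4–6). The logarithmic loss is exhibited in the Chebyshev–Hermite basis recommended in [3] for multidimensional data (Sec. 7). Its effect on rates is found in Sec. 8.

## 1. Root Estimator and Its Risk

Let $\varphi_0,\dots,\varphi_{s-1}$ be orthonormal on a $\sigma$-finite measure space. Put

$$\psi_c=\sum_{j<s}c_j\varphi_j,\qquad p_c=|\psi_c|^2,\qquad \|c\|=1. \tag{1.1}$$

In the *real case*, both the functions and the coefficients are real. In the *complex case*, both may be complex. Statements cover both cases unless one is specified.

Let $x_1,\dots,x_n$ be independent observations with density $p$. The *root estimator* is $\hat p=p_{\hat c}$, where $\hat c$ is any measurable global maximizer of $\prod_i p_c(x_i)$. Observations at which all $s$ basis functions vanish are omitted from this product. By an arbitrary *estimator* $\tilde p$ we mean any nonnegative function constructed measurably from the sample, not necessarily normalized.

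The loss and the approximation error are

$$d^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \Delta=\min_c d^2(p,p_c). \tag{1.2}$$

For probability densities, $d^2\le\|p-q\|_1\le2d$. Also $d(|\psi|^2,|\psi'|^2)\le\|\psi-\psi'\|$. Hence our lower bounds apply to the error in the psi function used in [3], whatever phases are chosen.

If $p=|\psi|^2$, let $Q=Q(s)$ be the squared distance from $\psi$ to the span of the $s$ functions. Normalizing the projection of $\psi$, we find

$$\Delta\le2-2\sqrt{1-Q}\le Q+Q^2. \tag{1.3}$$

The letter $C$ denotes absolute constants, which may change from line to line. The constants $C_\eta$ and $C_r$ depend only on their subscripts.

## 2. Lower Bound for the Noise in an Arbitrary Basis

Let us prove the following statement. *If $s\ge2$ and $c$ is uniformly distributed on the unit sphere, then for every basis, every $n$, and every estimator,*

$$E\,d^2(\tilde p,p_c)\ge\frac{s-1}{4n+200\,(s+\sqrt{ns})}. \tag{2.1}$$

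We will bound the error at each point separately, so that identifiability of $c$ plays no part. Put $K(x)=\sum_j|\varphi_j(x)|^2$; then $\int K=s$. Fix $x$ with $K(x)>0$, and let $a_j=\overline{\varphi_j(x)}/\sqrt{K(x)}$. Decompose

$$c=\omega\sin\theta\;a+\cos\theta\;b,\qquad |\omega|=1,\quad b\perp a,\quad\|b\|=1,\quad 0\le\theta\le\pi/2. \tag{2.2}$$

Then $\sqrt{p_c(x)}=\sqrt{K(x)}\,y$, where $y=\sin\theta$. The variables $\omega,b,\theta$ are independent. The density of $\theta$ is

$$w(\theta)\propto\sin^{\beta-1}\theta\,\cos^{\beta(s-1)-1}\theta,$$

with $\beta=1$ in the real case and $\beta=2$ in the complex case. We need two properties of this law:

$$Ey^2=1/s,\qquad P(y\le u)\le u\sqrt s. \tag{2.3}$$

The first follows from symmetry. In the complex case, the probability is $1-(1-u^2)^{s-1}\le\min(1,su^2)$. In the real case, it is $(2/\pi)\arcsin u$ for $s=2$. For $s\ge3$, the density of $y$ is at most $2\Gamma(s/2)/[\sqrt\pi\,\Gamma((s-1)/2)]\le\sqrt s$.

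Consider any data with density $\ell_\theta=|\Psi_\theta|^2$. Assume that $\Psi_\theta$ is a trigonometric polynomial in $\theta$ with square-integrable coefficients and that $\|\partial_\theta\Psi_\theta\|^2=\nu>0$. We claim that every statistic $\hat y$ satisfies

$$s\,E(\hat y-y)^2\ge\frac{s-1}{4\nu+200\,(s+\sqrt{\nu s})}. \tag{2.4}$$

We use the weighted form of the van Trees argument [13]. One may assume $0\le\hat y\le1$. Set

$$\gamma=\tfrac12\min\bigl(1,\sqrt{s/\nu}\bigr),\qquad h=\gamma/\sqrt s,\qquad \zeta(y)=\min(1,y/h),\qquad f(\theta)=\cos\theta\,\zeta(\sin\theta).$$

Since $fw$ vanishes at both ends, integration by parts gives

$$E\left[(\hat y-y)\frac{\partial_\theta(fw\ell)}{w\ell}\right]=E[f\cos\theta]=:A.$$

Note that $|\partial_\theta\ell|\le2|\Psi||\partial_\theta\Psi|$. Thus $\partial_\theta\ell$ vanishes wherever $\ell$ does, and the score has mean zero and variance at most $4\nu$. Also $Ef^2\le A$. By the Cauchy–Schwarz inequality,

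$$E(\hat y-y)^2\ge\frac{A^2}{4\nu A+B},\qquad B=E\left[\frac{(fw)'}{w}\right]^2. \tag{2.5}$$

From (2.3) we have $E(1-\zeta)=h^{-1}\int_0^hP(y\le u)\,du\le\gamma/2$. Therefore,

$$A\ge1-1/s-\gamma/2\ge(1-\gamma)(1-1/s)\ge1/4.$$

Next,

$$\frac{(fw)'}{w}=(1-y^2)\left[\zeta'+(\beta-1)\frac{\zeta}{y}\right]-\beta(s-1)y\zeta .$$

This is a difference of two nonnegative terms, bounded by $2/\max(y,h)$ and $2sy$, respectively. Since

$$E\max(y,h)^{-2}=\int_h^\infty2u^{-3}P(y\le u)\,du\le2s/\gamma,$$

we obtain $B\le8s/\gamma+4s\le12s/\gamma$. The left side of (2.4) is thus at least $(1-\gamma)(s-1)/(4\nu+48s/\gamma)$. In view of $(1-\gamma)^{-1}\le1+2\gamma\le2$, this proves (2.4).

Now condition on $\omega$ and $b$, and take $\Psi_\theta=\psi_c^{\otimes n}$. The vector $\partial_\theta c$ has unit length and is orthogonal to $c$, so $\nu=n$. Apply (2.4) to $\hat y=\sqrt{\tilde p(x)/K(x)}$, multiply by $K(x)/s$, and integrate over $x$. This yields (2.1).

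The proof is unchanged if each observation is drawn from $|U_i\psi_c|^2$, where $U_i$ is a fixed linear isometry. In particular, (2.1) holds when the $n$ measurements are divided between the coordinate and momentum spaces.

## 3. Extremal Property of the Histogram Basis

The histogram basis consists of the normalized indicators of $s$ disjoint cells. For this basis, $nd^2(\hat p,p_c)$ is bounded by Pearson's statistic, whose mean is at most $s-1$. If all cells have positive probability, then $nd^2(\hat p,p_c)$ is uniformly integrable and converges in law to $\chi^2_{s-1}/4$. By dominated convergence, $n$ times the average risk tends to $(s-1)/4$. Hence the constant $4$ in (2.1) is sharp.

In the complex case, there is an exact statement. Let $y^2$ have the beta distribution with parameters $(1,s-1)$. Given $y$, let $k$ be binomial with parameters $(n,y^2)$. *For $s\ge2$, uniformly distributed complex $c$, and every basis,*

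$$\inf_{\tilde p}E\,d^2(\tilde p,p_c)\ge s\,E\operatorname{Var}(y\mid k), \tag{3.1}$$

*with equality for the histogram basis.*

We average over a phase, a standard device in quantum estimation. By (2.2),

$$\psi_c^{\otimes n}=\sum_{k=0}^n\omega^k\,y^k(1-y^2)^{(n-k)/2}\,\Phi_k.$$

Here $\Phi_k$ is the sum of the $\binom nk$ orthonormal tensor products with $k$ factors $\psi_a$ and $n-k$ factors $\psi_b$. Averaging over $\omega$ removes the cross terms. Given $y$ and $b$, the sample therefore has the density

$$\sum_k\binom nk y^{2k}(1-y^2)^{n-k}\,\frac{|\Phi_k|^2}{\|\Phi_k\|^2}. \tag{3.2}$$

Such a sample can be generated by first drawing $k$ and then using a law that does not involve $y$. Consequently, no statistic estimates $y$ better than $E(y\mid k)$. Integration against $K(x)$ gives (3.1).

For the histogram, $y=|c_j|$ at the points of cell $j$. The vector $(|c_j|^2)$ has the uniform Dirichlet distribution. The posterior law of $|c_j|^2$ depends on the sample only through the count in cell $j$, which is binomial. Taking $\sqrt{\tilde p}$ to be the posterior mean of $\sqrt{p_c}$ gives equality.

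## 4. Truncation Error. An Example with Two Harmonics

We turn to the second term of (I.1). *Fix $0<\gamma<1$. For each $0<\varepsilon<1$ there are an orthonormal pair of step functions and a psi function with $Q(2)\le\varepsilon$ that have the following property. If $\varepsilon\to0$ and $n\varepsilon\to\infty$, then, with probability tending to one, every maximizer of the likelihood satisfies*

$$d^2(\hat p,p)\ge(\gamma-o(1))\,\varepsilon\ln(1/\varepsilon). \tag{4.1}$$

Take $k=2$ in the real case and $k=3$ in the complex case. Put $\omega=e^{2\pi i/k}$ and $\kappa=\gamma\varepsilon\ln(1/\varepsilon)$. All functions will be constant on $k+1$ unit intervals, labeled $0,\dots,k-1$ and $*$. Define

$$\begin{aligned}
u_j&=\sqrt{1/k}, & u_*&=0,\\
v_j&=\omega^j\sqrt{(1-\kappa)/k}, & v_*&=\sqrt\kappa,\\
\psi_j&=\sqrt{(1-\varepsilon)/k}, & \psi_*&=\sqrt\varepsilon .
\end{aligned} \tag{4.2}$$

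The pair $u,v$ is orthonormal, and $\langle\psi,u\rangle^2=1-\varepsilon$. Hence $Q(2)\le\varepsilon$. We will see that the likelihood prefers a state near $v$, although $u$ fits much better.

Let $f$ be the vector of observed frequencies. The estimator $\hat p=|\alpha u+\beta v|^2$ minimizes the divergence $D(f\|\hat p)=\sum f\ln(f/\hat p)$. The mean of $\sum(f-p)^2/p$ is $k/n=o(\varepsilon)$. So, with probability tending to one,

$$f_*=(1+o(1))\varepsilon,\qquad D(f\|p)\le\varepsilon,\qquad\|f-p\|_1\le\sqrt\varepsilon.$$

We work on this event. For small $\varepsilon$ we have $p/|v|^2\le1/(1-\kappa)$ on all the intervals. Therefore,

$$D(f\|\hat p)\le D(f\,\|\,|v|^2)\le\varepsilon-\ln(1-\kappa)=(1+o(1))\kappa. \tag{4.3}$$

Pinsker's inequality now gives $\|\hat p-p\|_1\le2\sqrt\kappa$.

The sum $\sum_j\omega^{-j}p_j$ is zero. The same sum for $\hat p$ equals $2\sqrt{1-\kappa}\,\alpha\beta$ in the real case and $\sqrt{1-\kappa}\,\bar\alpha\beta$ in the complex case. It follows that $|\alpha\beta|^2\le5\kappa$. Since $|\alpha|^2+|\beta|^2=1$, one of $|\alpha|^2$ and $|\beta|^2$ is at most $10\kappa$.

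Suppose that $|\beta|^2\le10\kappa$. Then $\hat p_*\le10\kappa^2$. The divergence is the sum of the nonnegative terms $f\ln(f/\hat p)-f+\hat p$, so

$$D(f\|\hat p)\ge f_*\ln\frac{f_*}{10e\kappa^2}=(1+o(1))\,\varepsilon\ln(1/\varepsilon).$$

This contradicts (4.3), because $\gamma<1$. Thus $|\beta|^2\ge1-10\kappa$, and

$$d^2(\hat p,p)\ge(|\beta|\sqrt\kappa-\sqrt\varepsilon)^2=(1-o(1))\kappa,$$

which is (4.1).

## 5. Auxiliary Inequalities for the Likelihood Ratio

Let $p$ be any density. Consider the densities $q_c=(1-\lambda)p_c+g$, where $g\ge0$ is fixed and $\int g=\lambda<1$. Put

$$L(c)=\prod_i\frac{q_c(x_i)}{p(x_i)},\qquad T(c)=n\,d^2(p,q_c).$$

Two facts will be needed. First, for $t\ge0$,

$$E\sup_{T(c)\le t}L(c)\le C^se^{12t}. \tag{5.1}$$

Second, for $0<\eta<1$ there is a random variable $\tau\ge0$ such that

$$E\tau\le C_\eta s,\qquad T(c)\le\tau+\frac1{1-\eta}\ln^+\frac1{L(c)}\quad\text{for all }c. \tag{5.2}$$

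Suprema over empty sets are taken to be zero. The proof combines truncation of the likelihood ratio by degree (compare [14]) with bases of nearly maximal determinant [15].

Define $L_j(c)$ by

$$\sum_j\zeta^jL_j(c)=\prod_i\left[1+\zeta\left(\frac{q_c(x_i)}{p(x_i)}-1\right)\right].$$

Then $L=\sum_jL_j$. Each $L_j$ is a polynomial of degree at most $2j$ in at most $2s$ real variables. For complex $\zeta$,

$$p+\zeta(q-p)=\bigl(\sqrt p+\zeta(\sqrt q-\sqrt p)\bigr)^2+\zeta(1-\zeta)(\sqrt q-\sqrt p)^2.$$

The $L^1$ norm of this function is at most $1+(|\zeta|^2-\operatorname{Re}\zeta+|\zeta||1-\zeta|)\,d^2(p,q)$. On the circle $|\zeta|=2$, this is at most $1+12d^2(p,q)$. Independence and Cauchy's formula give

$$E|L_j(c)|\le2^{-j}e^{12T(c)}. \tag{5.3}$$

There are at most $N_j=\binom{2s+2j}{2s}$ monomials of degree at most $2j$. The binomial series gives $N_jx^{2j}\le(1-x)^{-2s-1}$ for $0<x<1$. Hence, for every $\delta>0$,

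$$N_j\le C_\delta^{\,s}e^{\delta j}. \tag{5.4}$$

Let $S$ be a nonempty subset of the sphere, and associate with each $c\in S$ its vector of these monomials. Among these vectors, choose a basis of their span whose determinant is at least half the supremum in absolute value. By Cramer's rule, the chosen set $S_j\subset S$ of at most $N_j$ points satisfies

$$\sup_S|F|\le2\sum_{c\in S_j}|F(c)|\qquad\text{whenever }\deg F\le2j. \tag{5.5}$$

Put $U_m=\sum_{j>m}\sup_S|L_j|$. If $T\le t$ on $S$, then (5.3)–(5.5) with $\delta=\ln2-1/2$ yield

$$EU_m\le C^se^{12t-m/2}. \tag{5.6}$$

The case $m=-1$ is (5.1).

For (5.2), take $t\ge1$, $S=\{t\le T<(1+\eta)t\}$, and $m=\lceil52t\rceil$. Since $T\le2t$ on $S$, we have $EU_m\le C^se^{-2t}$. By (5.4), $N:=N_m\le C_\eta^se^{\eta^2t/10}$. Applying (5.5) to $\sum_{j\le m}L_j$, we find

$$\sup_SL\le2\sum_{c\in S_m}L(c)+3NU_m.$$

Suppose that $L(c)\ge e^{-(1-\eta)T(c)}$ at some point of $S$. Then the left side is at least $Y=e^{-(1-\eta^2)t}$. So either $U_m\ge Y/(6N)$, or $L(c)\ge Y/(4N)$ at some point of $S_m$.

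For each $c$ we have $E\sqrt{L(c)}=(1-d^2(p,q_c)/2)^n\le e^{-T(c)/2}$. By Markov's inequality, the two alternatives have total probability at most

$$6NC^se^{-t}+2N^{3/2}e^{-\eta^2t/2}\le C_\eta^se^{-\eta^2t/4}.$$

Define $\tau=\sup\{T(c):L(c)\ge e^{-(1-\eta)T(c)}\}$. Summing over the layers that begin at $t(1+\eta)^l$, $l\ge0$, we get $P(\tau>t)\le C_\eta^se^{-\eta^2t/4}$ for $t\ge1$. Thus $E\tau\le C_\eta s$. The other inequality in (5.2) follows from the definition of $\tau$.

## 6. Upper Bound for the Truncation Error

Let us show that the example of Sec. 4 is the worst possible. *For every basis, every density $p$, all $n$ and $s$, and every $\eta>0$,*

$$E\,d^2(\hat p,p)\le(1+\eta)\,\Delta\ln\frac1\Delta+C_\eta\left(\Delta+\frac sn\right). \tag{6.1}$$

Here $0\ln(1/0)=0$. By (1.3), the same bound holds with $Q$ in place of $\Delta$.

If $\Delta=0$, apply (5.2) with $g=0$ and note that $L(\hat c)\ge1$. If $\Delta>1/8$, the bound is trivial. Assume, therefore, that $0<\Delta\le1/8$ and $\eta\le1/2$.

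Let $p_0=p_{c^{(0)}}$ attain $\Delta$, and introduce the set where it fits badly:

$$O=\{p_0<\eta^2p\},\qquad\lambda=\int_Op\le\frac{\Delta}{(1-\eta)^2}\le4\Delta. \tag{6.2}$$

The estimate holds because $\sqrt p-\sqrt{p_0}\ge(1-\eta)\sqrt p$ on $O$. Let $G$ be the set of indices with $x_i\notin O$. Almost surely, $p_0(x_i)>0$ for $i\in G$. Let $J$ be the set of indices of the remaining observations that enter the likelihood.

Use Sec. 5 with $g=p1_O$. Then $q_c\ge p$ on $O$, and so

$$\ln\frac1{L(\hat c)}\le2n\lambda+Z_1+Z_2,\qquad Z_1=\sum_G\ln\frac{p(x_i)}{p_0(x_i)},\quad Z_2=\sum_G\ln\frac{p_0(x_i)}{\hat p(x_i)}. \tag{6.3}$$

Outside $O$ we have $(p-p_0)^2/p_0\le4\eta^{-2}(\sqrt p-\sqrt{p_0})^2$. Using the identity $p^2/p_0=(p-p_0)^2/p_0+2p-p_0$ and the bound $\int_Op_0\le\lambda$, we obtain

$$Ee^{Z_1}=\left(\lambda+\int_{O^c}\frac{p^2}{p_0}\right)^n\le(1+4\Delta/\eta^2)^n.$$

By Jensen's inequality,

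$$EZ_1^+\le\ln(1+Ee^{Z_1})\le\ln2+4n\Delta/\eta^2. \tag{6.4}$$

The main point is the bound for $Z_2$. The observations in $O$ may be arbitrarily unlikely under the whole model. We will show that a perturbation of $c^{(0)}$ of size $\sqrt\Delta$ nevertheless fits them, up to a factor $\Delta/4$ per observation, as well as any state does.

Let $\langle\cdot\rangle$ denote the average over $0\le\theta<2\pi$. For complex $a$ and $b$,

$$\langle\ln|a+b\cos\theta|^2\rangle\ge\ln\frac{|b|^2}4,\qquad\langle\ln|a+b\cos\theta|^2\rangle\ge\ln|a|^2-2\frac{|b|^2}{|a|^2}, \tag{6.5}$$

the second inequality for $a\ne0$. Indeed, apply Jensen's formula to the polynomial $bz^2/2+az+b/2$. It shows that the average equals $\ln M^2$, where $M$ is the larger modulus of the two numbers with sum $a$ and product $b^2/4$. Thus $M\ge|b|/2$ and $M\ge|a|/2$. Also $|a|\le M+|b|^2/(4M)$, whence $|a|/M\le1+|b|^2/|a|^2$. Both inequalities follow.

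Let $p_1=p_{c^{(1)}}$ maximize $\prod_Jp_c(x_i)$. We choose $c^{(1)}$ as a measurable function of the observations in $O$ alone. The maximum is positive, because no factor vanishes identically.

Compare $\hat c$ with the normalized vectors

$$c^{(0)}+\sqrt\Delta\,\cos\theta\;c^{(1)}.$$

Before normalization, their average squared norm is $1+\Delta/2$. So the average logarithm of the squared norm is at most $\Delta$. The maximal log likelihood is at least the average of their log likelihoods. By (6.5), with all densities evaluated at $x_i$,

$$\sum_{G\cup J}\ln\hat p\ge\sum_G\left(\ln p_0-2\Delta\frac{p_1}{p_0}\right)+\sum_J\left(\ln p_1+\ln\frac\Delta4\right)-n\Delta.$$

By the choice of $p_1$, we have $\sum_J\ln\hat p\le\sum_J\ln p_1$. Hence

$$Z_2\le|J|\ln\frac4\Delta+2\Delta\sum_G\frac{p_1(x_i)}{p_0(x_i)}+n\Delta. \tag{6.6}$$

Condition on $G$ and on the observations in $O$. Then $p_1$ is fixed, and the other observations have the density $p1_{O^c}/(1-\lambda)$. Each ratio in (6.6) has conditional mean at most $\eta^{-2}/(1-\lambda)$. Since $E|G|=n(1-\lambda)$ and $E|J|\le n\lambda$,

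$$EZ_2^+\le n\lambda\ln(4/\Delta)+3n\Delta/\eta^2. \tag{6.7}$$

Combining (5.2), (6.2)–(6.4), and (6.7), we arrive at

$$E\,d^2(p,q_{\hat c})\le(1-\eta)^{-3}\Delta\ln(1/\Delta)+C_\eta(\Delta+s/n).$$

Finally, $d^2(q_{\hat c},\hat p)\le\|q_{\hat c}-\hat p\|_1\le2\lambda$, so

$$d^2(p,\hat p)\le(1+\eta)\,d^2(p,q_{\hat c})+2(1+1/\eta)\lambda.$$

Renaming $\eta$ gives (6.1).

In Sec. 4 we had $s/n=o(\varepsilon)$, and $\gamma$ was arbitrarily close to one. Thus, the coefficient $1+\eta$ in (6.1) cannot be replaced by any number smaller than one.

## 7. Chebyshev–Hermite Basis on the Plane

The pair (4.2) depends on $\varepsilon$. The logarithm also appears in a fixed classical model. Consider the six products of Chebyshev–Hermite functions in two variables of total degree at most two, with complex coefficients.

*For every small $\varepsilon$ there is a psi function with $Q(6)\le2\varepsilon$ such that, if $\varepsilon\to0$ and $n\varepsilon\to\infty$, then with probability tending to one*

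$$d^2(\hat p,p)\ge C^{-1}\varepsilon\ln(1/\varepsilon). \tag{7.1}$$

Denote a point of the plane by the complex number $z$. We take all densities relative to the Gaussian measure with weight $\pi^{-1}e^{-|z|^2}$; this changes neither $d$ nor the maximizers. The model consists of the densities $|F|^2$, where $F$ is a polynomial in $z,\bar z$ of degree at most two and of unit norm.

The example rests on the equality $|z^2|=|z\bar z|$. Put $t^2=a_0\varepsilon\ln(1/\varepsilon)$, where the absolute constant $a_0$ will be chosen later. Let

$$p_t=\frac{|z^2+t\bar z|^2}{2+t^2},\qquad p=(1-\varepsilon)p_t+\varepsilon h, \tag{7.2}$$

where $h$ is any density supported in the disc $|z|\le t$. Then $d^2(p,p_t)\le2\varepsilon$. Giving $\sqrt p$ the phase of $z^2+t\bar z$, we obtain a psi function with $Q(6)\le2\varepsilon$.

First, we show that there is an absolute constant $0<a_1\le1$ such that, for small $t$,

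$$d(|F|^2,p_t)\le a_1t\quad\Longrightarrow\quad|F(z)|\le Ct\ \text{ for }|z|\le t. \tag{7.3}$$

Write $\sqrt{2+t^2}\,F=az^2+bz\bar z+a'\bar z^2+gz+g'\bar z+e$. All these coefficients are bounded. Put $\sigma=a_1t$; then $\||F|^2-p_t\|_1\le2\sigma$. All norms on the polynomials of degree at most four are equivalent. We may therefore compare coefficients with those of

$$|z^2+t\bar z|^2=z^2\bar z^2+tz^3+t\bar z^3+t^2z\bar z.$$

The monomials $z^4,\ z^3\bar z,\ z^2\bar z^2,\ z^3,\ z^2\bar z,\ z^2,\ 1$ give, in this order and with absolute implied constants,

$$\begin{aligned}
&\text{(i)}\quad a\bar a'=O(\sigma),\\
&\text{(ii)}\quad a\bar b+b\bar a'=O(\sigma),\\
&\text{(iii)}\quad |a|^2+|b|^2+|a'|^2=1+O(\sigma),\\
&\text{(iv)}\quad a\bar g'+g\bar a'=t+O(\sigma),\\
&\text{(v)}\quad b\bar g'+g\bar b+a\bar g+g'\bar a'=O(\sigma),\\
&\text{(vi)}\quad g\bar g'+a\bar e+e\bar a'=O(\sigma),\\
&\text{(vii)}\quad |e|^2=O(\sigma).
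\end{aligned}$$

Suppose that $|b|\ge1/2$. By (ii), $|a|-|a'|=O(\sigma)$, so (i) gives $a,a'=O(\sqrt\sigma)$. Then (vi) and (vii) give $|gg'|=O(\sigma)$, while (v) gives $|g|-|g'|=O(\sqrt\sigma)$. Hence $g,g'=O(\sqrt\sigma)$. Now (iv) reads $t=O(\sigma)$, which is impossible if $a_1$ is small enough.

Thus $|b|<1/2$. By (iii), one of $|a|,|a'|$ is at least $1/2$. Replacing $F$ by $\bar F$ if necessary, assume $|a|\ge1/2$. Then (i), (iv), and (vi) give successively $a'=O(t)$, $g'=O(t)$, and $e=O(t)$. This proves (7.3).

Second, we exhibit a competitor that is much larger on the disc:

$$q=\frac{|z\bar z+i\xi|^2}{2+\xi^2}=\frac{|z|^4+\xi^2}{2+\xi^2},\qquad\xi=t^{2/3}. \tag{7.4}$$

It belongs to the model, and $q\ge\xi^2/3$ everywhere. We have $|p_t-q|\le C(\xi^2|z|^4+t|z|^3+t^2|z|^2+\xi^2)$. The Gaussian integral of $1/(|z|^4+\xi^2)$ is at most $\int_0^\infty du/(u^2+\xi^2)=\pi/(2\xi)$. Consequently,

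$$\int\frac{p_t^2}{q}-1=\int\frac{(p_t-q)^2}{q}\le C(t^2+\xi^3)\le Ct^2. \tag{7.5}$$

Third, label each observation by the component of (7.2) from which it came. With probability tending to one, at least $n\varepsilon/2$ observations come from $h$. Given the labels, the others form a sample from $p_t$ of size at most $n$.

Apply Markov's inequality to this sample, using (5.1) and (7.5). Since $nt^2\to\infty$, with probability tending to one

$$\sup_{d(|F|^2,p_t)\le a_1t}\ \prod\frac{|F|^2}{p_t}\le e^{13nt^2},\qquad\prod\frac{p_t}{q}\le e^{Cnt^2}.$$

On the disc, (7.3) gives $|F|^2/q\le Ct^{2/3}=\varepsilon^{1/3+o(1)}$. So, for the full sample and every $F$ in the above supremum,

$$\sum_i\ln\frac{|F(x_i)|^2}{q(x_i)}\le n\varepsilon\ln\frac1\varepsilon\,\left(Ca_0-\frac16+o(1)\right).$$

The constant $C$ does not depend on $a_0$. Choose $a_0$ so that $Ca_0<1/6$. Then no such $F$ maximizes the likelihood, and $d(\hat p,p)\ge a_1t-\sqrt{2\varepsilon}$. This is (7.1).

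## 8. Rates of Convergence and the Number of Harmonics

In this section, we consider the real case. Fix $r>0$ and an infinite orthonormal system. Let $\mathcal E_r$ be the set of unit vectors $\psi=\sum_jc_j\varphi_j$ with $Q(s)\le s^{-r}$ for all $s\ge1$. Write $\hat p_s$ for the root estimator with $s$ terms, and put

$$\rho_n=n^{-r/(r+1)}(\ln n)^{1/(r+1)},\qquad n\ge2.$$

The sign $\asymp$ means equality up to factors depending only on $r$. We will prove three statements.

*In every basis,*

$$\inf_{\tilde p}\,\sup_{\psi\in\mathcal E_r}E\,d^2(\tilde p,\psi^2)\asymp n^{-r/(r+1)}. \tag{8.1}$$

*In every basis, the choice $s=\lceil(n\ln n)^{1/(r+1)}\rceil$ gives*

$$\sup_{\psi\in\mathcal E_r}E\,d^2(\hat p_s,\psi^2)\le C_r\rho_n. \tag{8.2}$$

*There is a complete orthonormal basis of $L^2(\mathbb R)$, depending only on $r$, such that for every sufficiently large $n$ some $\psi\in\mathcal E_r$ satisfies*

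$$P\left(\inf_{s\ge1}d^2(\hat p_s,\psi^2)\ge C_r^{-1}\rho_n\right)\ge0.9. \tag{8.3}$$

The infimum in (8.3) is inside the probability. The loss therefore persists even if $s$ is chosen with knowledge of both the sample and the true density.

The bound (8.2) follows at once from (6.1) and (1.3).

For the lower bound in (8.1), take $s=\lceil n^{1/(r+1)}\rceil$ and

$$\psi=\sqrt{1-s^{-r}}\,\varphi_0+s^{-r/2}\sum_{j=1}^sg_j\varphi_j,$$

with $g$ uniform on the unit sphere. All these functions belong to $\mathcal E_r$. At a point $x$, decompose $g$ as in (2.2), with $K=\sum_{j=1}^s\varphi_j^2$. With probability $1/2$, the sign $\omega$ agrees with that of $\varphi_0(x)$ (take the latter to be $+$ if $\varphi_0(x)=0$). In that event, $|\psi(x)|$ is a known constant plus $s^{-r/2}\sqrt{K(x)}\,y$. Apply (2.4) with $\nu=ns^{-r}\le s$ and integrate over $x$. The average risk of any estimator is at least $s^{-r}/C$.

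The upper bound in (8.1) is classical. We use the theorem of Le Cam and Birgé [10, 16]: if a class of densities is covered by at most $e^{n\delta^2}$ Hellinger balls of radius $\delta$, with $n\delta^2\ge1$, then some estimator has risk at most $C\delta^2$ on the class.

To construct the covering, fix $I$. For $i<I$, the coefficients with $2^i\le j<2^{i+1}$ lie in a ball of radius $2^{-ir/2}$. Cover this ball with accuracy $2^{i-I}2^{-Ir/2}$. Cover the range of $c_0$ with accuracy $2^{-Ir/2}$, and discard the other coefficients. We obtain a net of radius $3\cdot2^{-Ir/2}$. The logarithm of its size is at most $C_r\sum_{i\le I}2^i(I-i+1)\le C_r2^I$. Taking $2^I\asymp n^{1/(r+1)}$ completes the proof of (8.1).

It remains to construct the basis in (8.3). Divide the line into the blocks $(-\infty,0)$, $B_0=[0,1)$, and $B_l=[3l-2,3l+1)$ for $l\ge1$. Put

$$s_l=2^{l+3}+5,\qquad\varepsilon_l=s_l^{-r/2}.$$

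On $B_l$, place the real functions (4.2) with $\varepsilon=\varepsilon_l$ and $\gamma=1/2$, and call them $u_l,v_l,\chi_l$. Let $w_l$ be a unit step function on the same three intervals, orthogonal to $u_l$ and $v_l$.

Let $\varphi_0,\varphi_2,\varphi_4,\dots$ be the Haar functions on $B_0$ in their usual order. Set

$$\varphi_{8l+1}=v_l,\qquad\varphi_{8l+3}=u_l,\qquad\varphi_{s_l}=w_l. \tag{8.4}$$

Complete each triple to an orthonormal basis of $L^2(B_l)$. Give the added functions distinct indices congruent to $7$ modulo $8$, those of block $l$ being greater than $s_l$. Infinitely many indices remain, and we assign them to an orthonormal basis of $L^2(-\infty,0)$.

Given $n$, choose $l$ with $s_l\asymp(n\ln n)^{1/(r+1)}$. Then

$$\varepsilon_l^2\ln(1/\varepsilon_l)\asymp s_l/n\asymp\rho_n,\qquad n\varepsilon_l^2\to\infty. \tag{8.5}$$

Take $\psi=\sqrt{1-\varepsilon_l}\,\varphi_0+\sqrt{\varepsilon_l}\,\chi_l$. For $1\le s\le8l+3$ and large $l$, we have $Q(s)\le\varepsilon_l\le s^{-r}$. For $8l+3<s\le s_l$, we have $Q(s)\le\varepsilon_l^2\le s^{-r}$. For larger $s$, $Q(s)=0$. Thus $\psi\in\mathcal E_r$.

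Each basis function is supported in one block. Hence the likelihood is the product of a factor depending on the block masses and factors depending on the conditional densities within the blocks. On a block $B$ containing observations, the conditional density $\hat p_B$ is therefore a root estimator from those observations alone.

Let $B$ have true mass $m$ and true conditional density $p_B$. Put $H=\int\sqrt{\hat p_Bp_B}$. Minimizing over the estimated mass of $B$, we find

$$d^2(\hat p_s,\psi^2)\ge m(1-H^2)\ge m(1-H)=\frac m2\,d^2(\hat p_B,p_B). \tag{8.6}$$

With probability tending to one, $B_l$ contains at least $n\varepsilon_l/2$ observations and $B_0$ contains $n_0\ge n/2$. Condition on these numbers and consider four ranges of $s$.

1. If $s\le8l+1$, the estimator vanishes on $B_l$. The error is at least $\varepsilon_l$, which exceeds $\rho_n$ for large $n$.

2. If $s=8l+2$ or $s=8l+3$, the conditional density on $B_l$ is $v_l^2$. By (4.2), (8.5), and (8.6), the error is at least $C_r^{-1}\rho_n$.

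3. If $8l+4\le s\le s_l$, the model on $B_l$ is exactly that of Sec. 4. By (8.5), the estimate (4.1) applies. On one event of probability tending to one, (8.6) gives an error of at least $C_r^{-1}\rho_n$ for all these $s$.

4. If $s>s_l$, the conditional estimator on $B_0$ is a histogram. Its partition refines the partition into $M=2^{l+2}$ equal cells. Let $n_1,\dots,n_M$ be the counts in these cells. Merging cells cannot increase the Hellinger distance, so
$$d^2(\hat p_{B_0},1)\ge\frac1{n_0}\sum_{j=1}^M\left(\sqrt{n_j}-\sqrt{n_0/M}\right)^2.$$
Since $M\to\infty$ and $n_0/M\to\infty$, the variable $2(\sqrt{n_j}-\sqrt{n_0/M})$ is asymptotically standard normal. For large $n$, each summand is below $10^{-4}$ with probability less than $0.02$. By Markov's inequality, with probability at least $0.96$, at least half of the summands are at least $10^{-4}$. On this event, the error is at least $C^{-1}M/n\asymp\rho_n$ for all $s>s_l$.

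The four ranges cover all $s$, and (8.3) is proved.

**Conclusions**

The two terms of (I.1) behave differently. The noise term is a lower bound, to leading order as $n/s\to\infty$, for the average risk of every estimator in every basis. With complex coefficients, no basis has a smaller optimal average risk than the histogram, at any sample size.

The truncation term is too optimistic for maximum likelihood. A few observations outside the reach of the best approximation can move the estimator to a distant state with nearly the same modulus. The largest possible cost is $(1+o(1))Q\ln(1/Q)$. A cost of this order already occurs for six Chebyshev–Hermite functions on the plane with complex coefficients.

For real expansions with $Q(s)\le s^{-r}$, the rate predicted in [3] is minimax in every basis. In the worst basis, the root estimator with the best number of harmonics misses it by a factor of order exactly $(\ln n)^{1/(r+1)}$. That basis is specially constructed, and no loss of rate is claimed here for the Chebyshev–Hermite functions.
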